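# The Statistical Optimality of Stochastic Gradient Descent Without Replacement for Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze averaged stochastic gradient descent (SGD) for least squares regression in a Hilbert space, run for many passes over the same sample without replacement. The passes may use any permutations that are independent of the data, and the step size $\gamma$ may be as large as $1/R^2$, where $R$ bounds the features. We show that after $T$ steps, SGD obeys the standard risk bound for ridge regression with $\lambda=1/(\gamma T)$, provided the sample size exceeds the maximal degrees of freedom by a polylogarithmic factor. As a consequence, cycling, shuffling once and reshuffling all attain the optimal rates on hard nonparametric problems. Pillaud-Vivien, Rudi and Bach (2018) proved these rates for sampling with replacement, and observed them only numerically for the other schemes. For features of constant norm, we also find the exact leading term of the risk. Reshuffling matches an idealized gradient descent, whereas reusing one order multiplies the variance by $2/(2-\gamma R^2)$, even though the number of passes diverges.

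## 1 Introduction

In practice, SGD is run in epochs, each of which visits every observation exactly once. The order is either kept fixed or redrawn between epochs. Most statistical theory concerns one of two other algorithms: a single pass over the data, or many steps with indices drawn with replacement.

The distinction matters on problems where one pass is not enough. Suppose the eigenvalues of the feature covariance decay like $j^{-\alpha}$, and the target has source exponent $r$. When $2r\alpha+1<\alpha$, the problem is called *hard*: a single pass at the largest stable step size stops too early (Dieuleveut and Bach, 2016). Pillaud-Vivien et al. (2018) showed that, under an embedding condition, polynomially many passes with a constant step size recover the optimal rate $n^{-2r\alpha/(2r\alpha+1)}$. Their proof requires sampling with replacement. They found the same scalings in experiments with cycling and reshuffling, and left the analysis of these schemes open. Zou et al. (2022) likewise point to the absence of a sharp excess risk analysis without replacement.

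There are two obstacles. First, after one epoch the iterate depends on every observation it will meet later, and under cycling no fresh randomness remains. Second, with a constant step size, an epoch is far from being a small perturbation of one gradient step.

We get around both by studying the linear map that a single epoch applies to its starting point. We show that this map is close to its expectation in a weighted operator norm, and that the weights keep the errors from accumulating over epochs. An operator bound holds for all starting points at once, so the dependence between epochs does no harm.

**Summary of Contributions.**

- We bound the excess risk of averaged SGD without replacement by a universal constant times $\mathcal A(\lambda)+\sigma^2\mathcal N(\lambda)/n$, where $\mathcal A$ and $\mathcal N$ are the approximation error and degrees of freedom of ridge regression, and $\lambda=1/(\gamma T)$. The bound covers every data-independent sequence of permutations and every $\gamma\le 1/R^2$. The target need not lie in the hypothesis space.
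- We deduce the rate $n^{-2r\alpha/(2r\alpha+1)}$, with no logarithmic loss, on the full range of hard problems for which Pillaud-Vivien et al. (2018) obtain it. The step size and number of passes are the same as theirs.
- We compute the leading constant for features of constant norm. Cycling has $2/(2-\gamma R^2)$ times the variance of reshuffling.

**Outline.** Section 2 sets up the problem and states two facts about a single pass. Section 3 derives the risk bound and the rates. Section 4 compares cycling with reshuffling, Section 5 works through an example, and Section 6 lists what remains open. The lemmas are proved in the supplement.

**Related Work.** *Multiple Passes.* Capacity-dependent rates for sampling with replacement appear in Lin and Rosasco (2017), Pillaud-Vivien et al. (2018) and Mücke et al. (2019). The instance-dependent bounds and scaling laws of Zou et al. (2022), Lin et al. (2025) and Chen et al. (2026) also draw indices or mini-batches independently across steps.

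*Sampling Without Replacement.* The closest statistical results are those of Rosasco and Villa (2015) and Yan et al. (2025). The former give capacity-independent rates for cycling, with a step size of order $1/n$. The latter treat reshuffling for strongly convex problems and for one-hot Zipf features, and in the strongly convex case they also compare the product of an epoch's updates with its mean. A larger literature bounds the training loss (Mishchenko et al., 2020; Safran and Shamir, 2021), recently at step sizes that do not shrink with $n$ (Liu, 2026).

*Techniques.* Writing SGD as gradient descent plus a stochastic convolution is standard (Aguech et al., 2000; Bach and Moulines, 2013). Ali et al. (2020) use this decomposition to compare a diffusion model of SGD at time $t$ with ridge regression at $\lambda=1/t$, and we use the same calibration. Our energy inequalities are of the kind in Cesa-Bianchi et al. (1996), and our covariance recursion follows Jain et al. (2017). General concentration bounds for matrix products (Huang et al., 2022) involve the summed squared fluctuations of the factors. That sum is of order $n$ here, so we need a different estimate.

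## 2 Preliminaries

### 2.1 Least Squares and SGD Without Replacement

Let $\mathcal H$ be a separable Hilbert space. We write $(a\otimes b)\theta=\langle b,\theta\rangle a$ and $\|\theta\|_M^2=\langle\theta,M\theta\rangle$. The letters $c,C$ denote positive universal constants, which may change from line to line.

Let $(x,y)\in\mathcal H\times\mathbb R$ satisfy $\|x\|\le R$ and $\mathbb Ey^2<\infty$. In kernel regression, $x$ is the feature vector of the input. Let $\Sigma=\mathbb E[x\otimes x]\ne0$ have eigenpairs $(s_j,v_j)$. After restricting $\mathcal H$, we may take all $s_j>0$. The functions $\langle v_j,x\rangle/\sqrt{s_j}$ are orthonormal in $L^2$, and the projection of $y$ onto their closed span is
$$f_*(x)=\sum_j a_j\langle v_j,x\rangle/\sqrt{s_j},\qquad \sum_j a_j^2<\infty .$$
This function need not be represented by an element of $\mathcal H$. The residual $\xi=y-f_*(x)$ satisfies $\mathbb E[\xi x]=0$. We assume that
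$$\mathbb E[\xi^2\,x\otimes x]\preceq\sigma^2\Sigma ,$$
which holds if $\mathbb E[\xi^2\mid x]\le\sigma^2$.

We observe $n$ independent copies $(x_i,y_i)$. A *schedule* is a sequence of permutations $\pi_1,\dots,\pi_K$ of $\{1,\dots,n\}$. It is *oblivious* if it is independent of the sample. The permutations may depend on each other in any way. Put $T=nK$, and $i(t)=\pi_k(j)$ for $t=(k-1)n+j$. Starting from $\theta_0=0$, SGD is the iteration
$$\theta_t=\theta_{t-1}+\gamma\big(y_{i(t)}-\langle\theta_{t-1},x_{i(t)}\rangle\big)x_{i(t)},\qquad 0<\gamma\le 1/R^2 .$$
By *cycling* we mean that all the $\pi_k$ are equal, which includes shuffling once. By *reshuffling* we mean that they are independent and uniform.

The output averages the iterates after a burn-in of $K_0$ epochs, where $0\le K_0\le K/2$:
$$\bar\theta=\sum_{t=1}^T\omega_t\theta_t,\qquad \omega_t=\frac{\mathbf 1\{t>nK_0\}}{n(K-K_0)} .$$
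We average other sequences indexed by $t\le T$ in the same way. Throughout,
$$\lambda=\frac1{\gamma T},\qquad \mathcal N(\lambda)=\operatorname{tr}\big[\Sigma(\Sigma+\lambda I)^{-1}\big],\qquad \mathcal N_\infty(\lambda)=\operatorname*{ess\,sup}\|x\|^2_{(\Sigma+\lambda I)^{-1}},\qquad \eta=\frac{\mathcal N_\infty(\lambda)}n .$$

### 2.2 Basic Properties of a Single Pass

Under an oblivious schedule, each epoch, viewed on its own, is a pass over i.i.d. data. We rescale by setting $z=\sqrt\gamma\,x$, and define
$$\Gamma=\gamma\Sigma,\qquad S=I-\Gamma,\qquad D=(n\Gamma+I/K)^{-1},\qquad B=I+D .$$
Since $D=(\gamma n)^{-1}(\Sigma+\lambda I)^{-1}$, we have
$$\|z\|\le1,\qquad \|z\|_D^2\le\eta,\qquad n\Gamma D\preceq I,\qquad \operatorname{tr}(\Gamma D)=\mathcal N(\lambda)/n. \tag{1}$$
If $a$ is an eigenvalue of $n\Gamma$, then $\min(1,1/a)\le 2/(a+1/K)$. Hence, for $j\le n$,
$$\frac1n\sum_{i=0}^{j-1}S^i\preceq 2D,\qquad n\Gamma\Big(\frac1n\sum_{i=0}^{j-1}S^i\Big)^2\preceq 2D. \tag{2}$$

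For independent copies $z_1,\dots,z_n$ of $z$, let
$$P_t=(I-z_t\otimes z_t)\cdots(I-z_1\otimes z_1),\qquad \bar P=\frac1n\sum_{t=1}^nP_t,\qquad \bar S=\frac1n\sum_{t=1}^nS^t,$$
with $P_0=I$. Then $\mathbb EP_t=S^t$, and $P_t^*$ has the same law as $P_t$. Our first lemma says how fast a pass forgets a single feature vector.

**Lemma 1.** *Fix $u$ with $\|u\|\le1$ and $\|u\|_D^2\le\eta$. Let $0\le t<n$, and put $U_t=\|P_tu\|_D^2+\frac{t+1}{n}\|P_tu\|^2$. Then $\mathbb EU_t\le6\eta$. Moreover, $\Pr(U_t>C\eta\tau^2)\le3ne^{-\tau}$ for all $\tau\ge2$.*

The next lemma is the main technical step.

**Lemma 2.** *Fix $\delta\in(0,1]$, and let $\ell=\log(eT/\delta)$. Suppose that $\eta\ell^5\le c$, and put $\varepsilon=C(\eta\ell^5)^{1/4}$. With probability at least $1-\delta/K$,*
$$\big\|B^{1/2}(P_n-S^n)B^{1/2}\big\|\le\varepsilon,\qquad \big\|(n\Gamma)^{1/2}(\bar P-\bar S)B^{1/2}\big\|\le\varepsilon. \tag{3}$$

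**Remark 1.** Up to constants, $B^{-1}$ equals $I-S^n+I/K$. The first bound therefore compares the fluctuation of an epoch, direction by direction, with its mean contraction plus an allowance of $1/K$. This is the accuracy needed to chain $K$ epochs.

### 2.3 Oblivious vs. Data-Dependent Schedules

Some restriction on the order is necessary. Let $x$ be uniform on $\{0,1\}$, let $y$ be an independent random sign, and take $\gamma=1$. Here $f_*=0$. In every epoch, visit first the observations equal to $(1,-1)$, then those equal to $(1,1)$, and then the rest. The iterate equals $-1$ for about a quarter of the epoch, and $+1$ for the remainder. Thus $\bar\theta\to1/2$ as $n\to\infty$, for any number of epochs, and SGD is inconsistent. From now on, all schedules are oblivious.

## 3 Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

The excess risk of $\theta$ and the approximation error of ridge regression are
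$$\mathcal R(\theta)=\mathbb E_x\big(\langle\theta,x\rangle-f_*(x)\big)^2,\qquad \mathcal A(\lambda)=\min_\theta\big\{\mathcal R(\theta)+\lambda\|\theta\|^2\big\}=\sum_j\frac{\lambda a_j^2}{s_j+\lambda}.$$

Our reference path is gradient descent on the population risk, $m_t=Sm_{t-1}+\gamma\mathbb E[yx]$, with $m_0=0$. Its risk $e_t=\mathcal R(m_t)=\sum_j(1-\gamma s_j)^{2t}a_j^2$ is nonincreasing. Define
$$\varphi(s)=1-\sum_t\omega_t(1-\gamma s)^t,\qquad \mathrm{Bias}^2=\mathcal R(\bar m)=\sum_j\big(1-\varphi(s_j)\big)^2a_j^2 .$$
Convexity, monotonicity and a geometric sum give
$$\mathrm{Bias}^2\le\frac1T\sum_{t=0}^{T-1}e_t\le\sum_j a_j^2\min(1,\lambda/s_j)\le2\mathcal A(\lambda). \tag{4}$$

### 3.2 Risk Bounds

The deviation $\Delta_t=\theta_t-m_t$ satisfies
$$\Delta_t=(I-z_{i(t)}\otimes z_{i(t)})\Delta_{t-1}+\zeta_t,\qquad \zeta_t=\zeta_t'+\zeta_t''. \tag{5}$$
Here, writing $r_t(x)=f_*(x)-\langle m_t,x\rangle$,
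$$\zeta_t'=\sqrt\gamma\,\xi_{i(t)}z_{i(t)},\qquad \zeta_t''=\sqrt\gamma\,\big(r_{t-1}(x_{i(t)})z_{i(t)}-\mathbb E[r_{t-1}(x)z]\big).$$
The first term is label noise. The second comes from the part of the target that has not yet been fit.

Let $w_{k,j}$, $j=0,\dots,n$, solve (5) during epoch $k$, *restarted* at $w_{k,0}=0$. Let $\bar w_k=n^{-1}\sum_{j=1}^nw_{k,j}$. For $t=(k-1)n+j$, define the innovation $d_t=w_{k,j}-Sw_{k,j-1}$. Within one epoch, the $d_t$ are martingale differences. We use them to drive the process
$$L_t=SL_{t-1}+d_t,\qquad L_0=0 .$$
If $P_{k,j}$ denotes the product formed from the first $j$ observations of epoch $k$, then
$$\Delta_t=P_{k,j}\Delta_{(k-1)n}+w_{k,j},\qquad L_t=S^jL_{(k-1)n}+w_{k,j}. \tag{6}$$
All these processes are linear in $\zeta$. We mark the parts due to $\zeta'$ and $\zeta''$ with primes.

The restarted process involves a single pass, so its moments can be bounded directly.

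**Lemma 3.** *For every $t$, we have $\mathbb E[d_t'\otimes d_t']\preceq2\gamma\sigma^2\Gamma$. For every $k$,*
$$\mathbb E\big[\|w'_{k,n}\|_B^2+\|\bar w_k'\|_{n\Gamma}^2\big]\le10\gamma\sigma^2\mathcal N(\lambda),$$
$$\mathbb E\big[\|w''_{k,n}\|_B^2+\|\bar w_k''\|_{n\Gamma}^2\big]\le12\gamma\eta\log(en)\sum_{t=(k-1)n}^{kn-1}e_t .$$

Now define
$$\Xi=\frac1{\gamma T}\sum_{k=1}^K\big(\|w_{k,n}\|_B^2+\|\bar w_k\|_{n\Gamma}^2\big),\qquad \mathcal V=\frac{\sigma^2\mathcal N(\lambda)}n+\eta\log(en)\,\mathcal A(\lambda).$$
Lemma 3 and (4) show that $\mathbb E\,\Xi\le48\mathcal V$. The next lemma joins the epochs. It is deterministic, which is why their dependence can be ignored.

**Lemma 4.** *We always have $\|\bar L\|_\Sigma^2\le32\,\Xi$. If (3) holds for every epoch with $\varepsilon\le1/4$, then $\|\bar\Delta-\bar L\|_\Sigma^2\le512\,\varepsilon^2\,\Xi$.*

Combining Lemmas 2, 3 and 4 gives our main result.

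**Theorem 1.** *Fix any oblivious schedule, any $\gamma\le1/R^2$, and $\delta\in(0,1]$. Let $\lambda=1/(\gamma T)$, and suppose that*
$$\mathcal N_\infty(\lambda)\log^5(eT/\delta)\le cn. \tag{7}$$
*There is an event $\mathcal E$, of probability at least $1-\delta$, with the following properties.*

- *Relative to population gradient descent,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\bar\theta-\bar m\|_\Sigma^2\big]\le C\mathcal V. \tag{8}$$
- *In terms of the ridge quantities,*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\mathcal R(\bar\theta)\big]\le2\,\mathrm{Bias}^2+C\mathcal V\le C\Big(\mathcal A(\lambda)+\frac{\sigma^2\mathcal N(\lambda)}n\Big). \tag{9}$$

*If $\mathbb Ey^4<\infty$ and $\delta=T^{-4}$, the indicator in (9) can be removed at an additive cost of $4(\mathbb Ey^4)^{1/2}/T$.*

*Proof.* Let $\mathcal E$ be the event that (3) holds in all $K$ epochs. Lemma 2 and a union bound give $\Pr(\mathcal E)\ge1-\delta$. For $c$ small enough, $\varepsilon\le1/4$. By Lemma 4,
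$$\mathbb E\|\bar L\|_\Sigma^2\le C\mathcal V,\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\|\bar\Delta-\bar L\|_\Sigma^2\big]\le C\varepsilon^2\mathcal V. \tag{10}$$
This proves (8). For (9), use $\mathcal R(\bar\theta)\le2\mathcal R(\bar m)+2\|\bar\Delta\|_\Sigma^2$, then (4) and $\eta\log(en)\le c$.

For the last claim, write $p_t=\langle\theta_{t-1},x_{i(t)}\rangle$. Since $\gamma R^2\le1$,
$$\|\theta_t\|^2-\|\theta_{t-1}\|^2\le2\gamma(y_{i(t)}-p_t)p_t+\gamma(y_{i(t)}-p_t)^2\le\gamma y_{i(t)}^2 .$$
Hence $\mathcal R(\bar\theta)\le2Tn^{-1}\sum_iy_i^2+2\mathbb Ey^2$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{\mathcal E^c}\mathcal R(\bar\theta)]\le4T\sqrt\delta\,(\mathbb Ey^4)^{1/2}$. ∎

**Remark 2.** The factor $\log^5(eT/\delta)$ enters only through the condition (7). Apart from the power of the logarithm, (7) is the usual condition for the regularized sample covariance to concentrate.

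To obtain rates, fix a distribution with $\mathbb Ey^4<\infty$. Assume that for some $\alpha>1$, $\mu\in[1/\alpha,1]$ and $r>0$, as $\lambda\to0$,
$$\mathcal N(\lambda)=O(\lambda^{-1/\alpha}),\qquad \mathcal N_\infty(\lambda)=O(\lambda^{-\mu}),\qquad \sum_ja_j^2s_j^{-2r}<\infty. \tag{11}$$
These follow from the capacity, embedding and source conditions of Pillaud-Vivien et al. (2018).

**Corollary 1.** *Assume (11), and let $\log K=O(\log n)$. If $r>1$, take $K\ge2$ and $K_0=\lfloor K/2\rfloor$. The following hold uniformly over oblivious schedules.*

- *If $\mu<2r+1/\alpha$ and $\gamma T\asymp n^{\alpha/(2r\alpha+1)}$, then $\mathbb E\mathcal R(\bar\theta)=O\big(n^{-2r\alpha/(2r\alpha+1)}\big)$.*
- *If $\mu\ge2r+1/\alpha$ and $\gamma T\asymp(n/\log^6n)^{1/\mu}$, then $\mathbb E\mathcal R(\bar\theta)=O\big((n/\log^6n)^{-2r/\mu}\big)$.*

*For $r\le1/2$, the last condition in (11) can be weakened to $\mathcal A(\lambda)=O(\lambda^{2r})$.*

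*Proof.* In both cases $\eta\log^5n\to0$, so (7) holds with $\delta=T^{-4}$ for large $n$. Also, $\mathcal N(\lambda)/n$ and $(\log n)/n$ are $O(\lambda^{2r})$, and $\lambda^{2r}$ is the claimed rate. The source condition gives $\mathcal A(\lambda)=O(\lambda^{\min(2r,1)})$. If $r\le1/2$, the second bound in (9) finishes the proof.

If $r>1/2$, we use the first bound in (9). As $\eta\le R^2/(\lambda n)$, we have $\eta\log(en)\mathcal A(\lambda)=O((\log n)/n)$. We always have $1-\varphi(s)\le\min(1,\lambda/s)$, which gives $\mathrm{Bias}^2=O(\lambda^{2r})$ for $r\le1$. With the stated burn-in, $1-\varphi(s)\le e^{-s/(3\lambda)}$, which gives the same bound for every $r$. ∎

**Remark 3.** On hard problems with $\mu\alpha<2r\alpha+1<\alpha$, we may take $\gamma=1/(4R^2)$, $K_0=0$ and $K\asymp n^{(\alpha-1-2r\alpha)/(2r\alpha+1)}$. This is the first part of Theorem 1 of Pillaud-Vivien et al. (2018), now for cycling and reshuffling. As they explain, the rate is minimax optimal when $2r\ge\mu$ (Caponnetto and De Vito, 2007; Fischer and Steinwart, 2020). Our second case recovers their second rate up to logarithmic factors.

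## 4 Exact Risks of Cycling and Reshuffling

All oblivious schedules obey the same bound, but their risks can differ by a constant factor. In this section we fix $\gamma\le1/R^2$ and a distribution such that:

- $\|x\|=R$ almost surely, as for any translation-invariant kernel;
- $\mathbb E[\xi\mid x]=0$, $\mathbb E[\xi^2\mid x]=\sigma^2>0$, and $\mathbb Ey^4<\infty$;
- $s_j\asymp j^{-\alpha}$, $\mathcal N_\infty(\lambda)=O(\lambda^{-\mu})$ and $\mathcal A(\lambda)=O(\lambda^{2r})$, where $\mu\alpha<2r\alpha+1<\alpha$.

We let $n\to\infty$ with $T\asymp n^{\alpha/(2r\alpha+1)}$, so that $K\to\infty$. Define
$$\mathrm{Var}=\frac{\sigma^2}{n}\sum_j\varphi(s_j)^2 .$$
Then $\mathrm{Bias}^2+\mathrm{Var}$ is the expected risk of an idealized averaged gradient descent, in which $\mathbb E[yx]$ is replaced by $\mathbb E[yx]+n^{-1}\sum_i\xi_ix_i$ in the recursion for $m_t$. Since $1-\lambda/s\le\varphi(s)\le\min(1,s/\lambda)$, we have
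$$\mathrm{Var}\asymp\mathcal N(\lambda)/n\asymp n^{-2r\alpha/(2r\alpha+1)},\qquad \mathcal A(\lambda)=O(\mathrm{Var}).$$

**Lemma 5.** *In this setting, $\mathbb E\|\bar L'\|_\Sigma^2=(\kappa+o(1))\mathrm{Var}$, where $\kappa=1$ for reshuffling and $\kappa=2/(2-\gamma R^2)$ for cycling.*

**Theorem 2.** *In the same setting, the following hold.*

- *For reshuffling, $\ \mathbb E\mathcal R(\bar\theta)=\mathrm{Bias}^2+(1+o(1))\,\mathrm{Var}$.*
- *For cycling, $\ \mathbb E\mathcal R(\bar\theta)=\mathrm{Bias}^2+\Big(\dfrac{2}{2-\gamma R^2}+o(1)\Big)\mathrm{Var}$.*

*Proof.* Take $\delta=T^{-10}$. Then $\varepsilon\to0$ and $\mathcal V=O(\mathrm{Var})$, so the second quantity in (10) is $o(\mathrm{Var})$.

To handle $\mathcal E^c$, note from (5) and (6) that $\|\bar\Delta\|$ and $\|\bar L\|$ are at most $\sum_t\|\zeta_t\|$. As $\|m_t\|=O(T)$, this sum has $L^4$ norm $O(T^2)$. Cauchy–Schwarz gives
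$$\mathbb E\big[\mathbf 1_{\mathcal E^c}\|\bar\Delta-\bar L\|_\Sigma^2\big]=O(1/T)=o(\mathrm{Var}).$$

Next, Lemmas 3 and 4, applied to $\zeta''$ alone, give $\mathbb E\|\bar L''\|_\Sigma^2\le C\eta\log(en)\mathcal A(\lambda)=o(\mathrm{Var})$. Therefore
$$\mathbb E\|\bar\theta-\bar m-\bar L'\|_\Sigma^2=o(\mathrm{Var}).$$
Since $\bar L'$ has mean zero, $\mathbb E\mathcal R(\bar m+\bar L')=\mathrm{Bias}^2+\mathbb E\|\bar L'\|_\Sigma^2$, which is $O(\mathrm{Var})$. Minkowski's inequality and Lemma 5 complete the proof. ∎

**Remark 4.** With a constant step size, the iterate keeps fluctuating in response to the last few labels. These fluctuations add noise to each residual. Under cycling, an observation has the same predecessors in every epoch, so the added noise repeats and acts like extra label noise. Under reshuffling, it averages out.

## 5 An Example

Let $u$ be uniform on $[0,1]$. Let $x$ have coordinates $\sqrt2\,j^{-2}\cos(2\pi ju)$ and $\sqrt2\,j^{-2}\sin(2\pi ju)$, for $j\ge1$. These are the features of periodic cubic splines. Their norm is constant, and $\mathcal N_\infty(\lambda)=\mathcal N(\lambda)\asymp\lambda^{-1/4}$.

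Take $y=\operatorname{sign}(u-1/2)+\xi$, with independent Gaussian noise. The nonzero Fourier coefficients of the target are of order $1/j$, at the odd frequencies. Hence $\mathcal A(\lambda)\asymp\lambda^{1/4}$, and we may take $\alpha=4$, $\mu=1/4$ and $r=1/8$.

For a single pass, $\mathbb E\bar\theta=\bar m$ and $\lambda\ge R^2/n$, so the risk is at least of order $n^{-1/4}$. With $K\asymp n$ passes at $\gamma=1/R^2$, Corollary 1 gives risk $O(n^{-1/2})$ for every oblivious schedule. By Theorem 2, the variance term for cycling is then asymptotically twice that for reshuffling.

## 6 Discussion

Sampling with replacement is not needed for the optimal rates of multi-pass SGD in least squares. Any order chosen without looking at the data attains them, at the same step size and number of passes. Reshuffling improves the constant.

Several questions remain. We have not optimized the power of the logarithm in (7), and our bounds say nothing once $\mathcal N_\infty(\lambda)$ exceeds $n$. Theorem 2 requires features of constant norm and homoskedastic noise. Finally, our results concern averaged iterates, and do not cover the last iterate under a decaying step size.

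# Supplementary Material

## S.1 A Martingale Inequality

We write $\mathbb E_{t-1}$ for conditional expectation given the past. The following is a version of the matrix Freedman inequality. The device that removes the dimension is due to Hsu et al. (2012).

**Lemma S.1.** *Let $\tau\ge2$ and $\rho>0$.*

*(a) Let $X_1,\dots,X_n$ be martingale differences with values in the Hilbert–Schmidt operators between two separable Hilbert spaces (vectors are a special case). Suppose $\|X_t\|\le\rho$, and put*
$$v=\max\Big\{\Big\|\sum_t\mathbb E_{t-1}X_tX_t^*\Big\|,\ \Big\|\sum_t\mathbb E_{t-1}X_t^*X_t\Big\|\Big\}.$$
*Then $\|\sum_tX_t\|\le v/\rho+\rho\tau$, except with probability at most $4e^{-\tau}\rho^{-2}\sum_t\mathbb E\|X_t\|_{\mathrm{HS}}^2$.*

*(b) Let $g_1,\dots,g_n$ be adapted vectors with $\|g_t\|^2\le\rho$. Put $A=\sum_tg_t\otimes g_t$ and $\tilde A=\sum_t\mathbb E_{t-1}[g_t\otimes g_t]$. Each of the inequalities*
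$$A\preceq2\tilde A+\rho\tau I,\qquad \tilde A\preceq4A+4\rho\tau I$$
*fails with probability at most $2ne^{-\tau}$.*

*Proof.* First let the $X_t$ be self-adjoint, and put $W=\sum_t\mathbb E_{t-1}X_t^2$. We claim that
$$\Pr\Big(\sum_tX_t\not\preceq\frac{3}{4\rho}W+\rho\tau I\Big)\le2e^{-\tau}\rho^{-2}\,\mathbb E\operatorname{tr}W. \tag{S.1}$$
By scaling, take $\rho=1$. Suppose first that the dimension $d$ is finite. We use the following consequence of Lieb's theorem (Tropp, 2011): for a fixed self-adjoint matrix $M$ and a random one $X$,
$$\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp\big(M+\log\mathbb Ee^X\big).$$
As $e^x\le1+x+\frac34x^2$ on $[-1,1]$, we have $\log\mathbb E_{t-1}e^{X_t}\preceq\frac34\mathbb E_{t-1}X_t^2$. Iterating shows that $Z=\sum_tX_t-\frac34W$ satisfies $\mathbb E\operatorname{tr}e^Z\le d$. Hence
$$\mathbb E\operatorname{tr}(e^Z-I-Z)\le\tfrac34\,\mathbb E\operatorname{tr}W .$$
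The function $e^x-1-x$ is nonnegative, and is at least $e^\tau/2$ for $x\ge\tau$. Markov's inequality gives (S.1). In infinite dimensions, apply this to $\Pi X_t\Pi$ for finite-rank projections $\Pi$ increasing to $I$, and use $(\Pi X_t\Pi)^2\preceq\Pi X_t^2\Pi$.

Part (a) is (S.1) for the dilations $\begin{pmatrix}0&X_t\\X_t^*&0\end{pmatrix}$. For (b), take $X_t=\pm(g_t\otimes g_t-\mathbb E_{t-1}[g_t\otimes g_t])$. Then $\|X_t\|\le\rho$, $W\preceq\rho\tilde A$ and $\operatorname{tr}W\le n\rho^2$. Thus (S.1) gives $\pm(A-\tilde A)\preceq\frac34\tilde A+\rho\tau I$. ∎

## S.2 Proof of Lemma 1

We begin with two deterministic bounds on $G=\sum_{j=1}^n(P_{j-1}^*z_j)\otimes(P_{j-1}^*z_j)$:
$$G\preceq I,\qquad G\preceq4\sum_{j=1}^nz_j\otimes z_j. \tag{S.2}$$
For any $u$, put $u_j=P_ju$ and $p_j=\langle z_j,u_{j-1}\rangle$. Then $u_j=u_{j-1}-p_jz_j$ and $\langle u,Gu\rangle=\sum_jp_j^2$. Since $\|z_j\|\le1$,
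$$\|u_j\|^2\le\|u_{j-1}\|^2-p_j^2,\qquad \|u_j-u\|^2\le\|u_{j-1}-u\|^2-p_j^2+2p_j\langle z_j,u\rangle .$$
Summing the first inequality gives $G\preceq I$. Summing the second gives $\sum_jp_j^2\le2\sum_jp_j\langle z_j,u\rangle$, and Cauchy–Schwarz yields the other half of (S.2).

Now let $u$ be as in the lemma. Write $u_j=Su_{j-1}+\nu_j$, where $\nu_j=(\Gamma-z_j\otimes z_j)u_{j-1}$, and set $\nu_0=u$. Consider the vector
$$Y=\big(D^{1/2}u_t,\ n^{-1/2}u_0,\dots,n^{-1/2}u_t\big)\in\mathcal H^{t+2}.$$
As $\|u_j\|$ is nonincreasing, $U_t\le\|Y\|^2$. Unrolling the recursion gives $Y=\sum_{j=0}^tJ_j\nu_j$, with deterministic operators $J_j$. By (2),
$$J_j^*J_j=DS^{2(t-j)}+\frac1n\sum_{i=0}^{t-j}S^{2i}\preceq3D .$$

For $j\ge1$, the $\nu_j$ are martingale differences. By (1), they satisfy
$$\|\nu_j\|_D\le2\sqrt\eta,\qquad \mathbb E_{j-1}\|\nu_j\|_D^2\le\eta\,\mathbb E_{j-1}p_j^2 .$$
Since $\sum_jp_j^2\le1$, we get $\mathbb E\|Y\|^2\le3\eta+3\eta$.

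For the tail bound, Lemma S.1(b) gives $\sum_j\mathbb E_{j-1}p_j^2\le4+4\tau$, except with probability $2ne^{-\tau}$. Lemma S.1(a), with $\rho=2\sqrt{3\eta}$, then gives $\|Y\|\le C\sqrt\eta\,\tau$, except with further probability $e^{-\tau}$. ∎

## S.3 Proof of Lemma 2

Let $\tau$ be a large universal multiple of $\ell$. By taking $c$ small, we may assume that $\eta\tau^5\le1$.

**Step 1: a weighted martingale.** Let $Q_1,\dots,Q_n$ be deterministic operators with $Q_t^*Q_t\preceq2D$. We claim that, except with probability $CT^2e^{-\tau}$,
$$M=\sum_{t=1}^nQ_t(\Gamma-z_t\otimes z_t)P_{t-1}B^{1/2}\quad\text{satisfies}\quad\|M\|\le\varepsilon_0:=C\sqrt\eta\,\tau^2. \tag{S.3}$$

Put $g_t=B^{1/2}P_{t-1}^*z_t$ and $Y_t=(Q_tz_t)\otimes g_t$, so that $M=\sum_t(\mathbb E_{t-1}Y_t-Y_t)$. The operator $P_{t-1}^*$ is independent of $z_t$ and has the law of $P_{t-1}$. Lemma 1, applied conditionally on $z_t$, shows that
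$$\|g_t\|^2\le\beta_t:=C\min(1,\ \eta\tau^2n/t),$$
except with probability $3ne^{-\tau}$.

Define $\tilde g_t=g_t\mathbf 1\{\|g_t\|^2\le\beta_t\}$, and form $\tilde Y_t$ and $\tilde M$ from $\tilde g_t$ in the same way. We always have $\|Q_tz_t\|^2\le2\eta$ and $\|g_t\|^2\le\|B\|\le2K$. Therefore
$$\mathbb E\|M-\tilde M\|\le2n\cdot2\sqrt{\eta K}\cdot3ne^{-\tau}.$$
By Markov's inequality, $\|M-\tilde M\|\le\sqrt\eta$, except with probability $12T^2e^{-\tau}$.

The increments $X_t=\mathbb E_{t-1}\tilde Y_t-\tilde Y_t$ have Hilbert–Schmidt norm at most $C\sqrt\eta$. We bound their two variances. By (1), $\|Q_t\Gamma Q_t^*\|\le2/n$, so
$$\Big\|\sum_t\mathbb E_{t-1}X_tX_t^*\Big\|\le\sum_t\beta_t\|Q_t\Gamma Q_t^*\|\le C\eta\tau^2\log(en)\le C\eta\tau^3 .$$
For the other variance, Lemma S.1(b) gives
$$\sum_t\mathbb E_{t-1}X_t^*X_t\preceq2\eta\sum_t\mathbb E_{t-1}[\tilde g_t\otimes\tilde g_t]\preceq2\eta\big(4B^{1/2}GB^{1/2}+C\tau I\big).$$
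By (S.2), and Lemma S.1(b) applied to the vectors $D^{1/2}z_t$,
$$\|B^{1/2}GB^{1/2}\|=\|G^{1/2}(I+D)G^{1/2}\|\le1+\|D^{1/2}GD^{1/2}\|\le1+4(2+\eta\tau)\le13 .$$
Thus $v\le C\eta\tau^3$, except with probability $4ne^{-\tau}$. Lemma S.1(a), with $\rho=C\sqrt\eta\,\tau$, now proves (S.3).

**Step 2: applying the bound.** Let $\Psi_t=P_t-S^t$. Telescoping gives
$$\Psi_t=\sum_{j=1}^tS^{t-j}(\Gamma-z_j\otimes z_j)P_{j-1}.$$
Apply (S.3) with $Q_j=D^{1/2}S^{t-j}\mathbf 1\{j\le t\}$, for each $t\le n$. Apply it once more, with $t=n$, to the reversed sample. We obtain
$$\max_{t\le n}\|D^{1/2}\Psi_tB^{1/2}\|\le\varepsilon_0,\qquad \|B^{1/2}\Psi_nD^{1/2}\|\le\varepsilon_0. \tag{S.4}$$
By (2), we may also take $Q_j=(n\Gamma)^{1/2}n^{-1}\sum_{i=0}^{n-j}S^i$. This gives
$$\|(n\Gamma)^{1/2}(\bar P-\bar S)B^{1/2}\|\le\varepsilon_0 .$$

**Step 3: the large eigenvalues.** The weight $D$ is small in the leading eigendirections, so we treat these separately. Lemma S.1(b) and $G\preceq I$ show that, except with probability $2ne^{-\tau}$,
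$$\sum_{t=0}^{n-1}P_t^*\Gamma P_t\preceq6\tau I. \tag{S.5}$$
Put $\Lambda=(\eta\tau^3)^{-1/2}\ge1$, and let $\Pi$ be the spectral projection of $n\Gamma$ onto $(\Lambda,\infty)$. Then
$$\Pi\preceq n\Gamma/\Lambda,\qquad I-\Pi\preceq2\Lambda D .$$
Let $\theta$ be a unit vector in the range of $\Pi$. Then $(I-\Pi)P_t\theta=(I-\Pi)\Psi_t\theta$. Since $\|P_t\theta\|$ is nonincreasing, (S.4) and (S.5) give
$$\|P_n\theta\|^2\le\frac1n\sum_{t=0}^{n-1}\Big(\|(I-\Pi)\Psi_t\theta\|^2+\|\Pi P_t\theta\|^2\Big)\le2\Lambda\varepsilon_0^2+\frac{6\tau}\Lambda .$$
Also, $\|S^n\Pi\|^2\le e^{-2\Lambda}\le1/\Lambda$, and $\|\Psi_n(I-\Pi)\|^2\le2\Lambda\varepsilon_0^2$ by (S.4). Hence
$$\|\Psi_n\|^2\le C(\Lambda\varepsilon_0^2+\tau/\Lambda)\le C(\eta\tau^5)^{1/2}.$$

Finally, using $B=I+D$ on each side in turn,
$$\|B^{1/2}\Psi_nB^{1/2}\|^2\le\|D^{1/2}\Psi_nB^{1/2}\|^2+\|\Psi_nD^{1/2}\|^2+\|\Psi_n\|^2 .$$
Since $\varepsilon_0\le C(\eta\tau^5)^{1/4}$, both bounds in (3) follow. The total failure probability is at most $CT^3e^{-\tau}$, which is at most $\delta/K$ by the choice of $\tau$. ∎

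## S.4 Proof of Lemma 3

Fix an epoch. We number its steps $j=1,\dots,n$, drop the index $k$, and shift the indices of $e_t$ and $r_t$ to match. For either noise term,
$$d_j=\zeta_j+(\Gamma-z_j\otimes z_j)w_{j-1}. \tag{S.6}$$
The vector $w_{j-1}$ has mean zero and is independent of the $j$th observation. The two terms in (S.6) are therefore uncorrelated. For the same reason, $Z_j=\mathbb E[w_j\otimes w_j]$ satisfies
$$Z_j=\mathcal T(Z_{j-1})+\mathbb E[\zeta_j\otimes\zeta_j],\qquad \mathcal T(Z)=\mathbb E\big[(I-z\otimes z)Z(I-z\otimes z)\big]. \tag{S.7}$$
The map $\mathcal T$ preserves the semidefinite order, and $\mathcal T(I)\preceq I-\Gamma$. Moreover, $w_j=\sum_{i\le j}S^{j-i}d_i$, with orthogonal terms. By (2),
$$\mathbb E\big[\|w_n\|_D^2+\|\bar w\|_{n\Gamma}^2\big]\le3\sum_j\mathbb E\|d_j\|_D^2. \tag{S.8}$$

*Label noise.* Here $\mathbb E[\zeta_j'\otimes\zeta_j']\preceq\gamma\sigma^2\Gamma$. Induction in (S.7) gives $Z_j\preceq\gamma\sigma^2I$. By (S.6),
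$$\mathbb E[d_j'\otimes d_j']=\mathbb E[\zeta_j'\otimes\zeta_j']+\mathbb E\big[\langle z,Z_{j-1}z\rangle\,z\otimes z\big]-\Gamma Z_{j-1}\Gamma\preceq2\gamma\sigma^2\Gamma. \tag{S.9}$$
By (1), the right side of (S.8) is then at most $6\gamma\sigma^2\mathcal N(\lambda)$. By (2),
$$\mathbb E\|w_n'\|^2\le2\gamma\sigma^2\operatorname{tr}\Big(\Gamma\sum_{i<n}S^{2i}\Big)\le4\gamma\sigma^2\mathcal N(\lambda).$$
Adding these two bounds gives the claim for $w'$.

*Approximation noise.* Put $E=\sum_{j=1}^ne_{j-1}$. By (1), $\mathbb E\|\zeta_j''\|^2\le\gamma e_{j-1}$ and $\mathbb E\|\zeta_j''\|_D^2\le\gamma\eta e_{j-1}$. Taking traces in (S.7),
$$\mathbb E\|w_j''\|^2\le\mathbb E\|w_{j-1}''\|^2-\mathbb E\|w_{j-1}''\|_\Gamma^2+\gamma e_{j-1},$$
so $\sum_j\mathbb E\|w''_{j-1}\|_\Gamma^2\le\gamma E$. By (S.6), the right side of (S.8) is at most $6\gamma\eta E$.

It remains to bound $\mathbb E\|w_n''\|^2$. We unroll (S.7) and apply Lemma 1 conditionally on $x$, with $P_{n-j}$ independent of $x$:
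$$\mathbb E\|w_n''\|^2\le\gamma\sum_{j=1}^n\mathbb E\big[r_{j-1}(x)^2\|P_{n-j}z\|^2\big]\le6\gamma\eta\sum_{j=1}^n\frac{n\,e_{j-1}}{n-j+1}\le6\gamma\eta E\log(en).$$
The last step is Chebyshev's sum inequality, which applies because $e_{j-1}$ is nonincreasing and $1/(n-j+1)$ is increasing. Adding the two bounds gives the claim for $w''$. ∎

## S.5 Proof of Lemma 4

For a sequence $u=(u_k)_{k\le K}$, write $[u]_M=(\sum_k\|u_k\|_M^2)^{1/2}$. Suppose that $u_k=S^nu_{k-1}+g_k$ and $u_0=0$. In an eigendirection where $n\Gamma$ equals $a$, the map from $g$ to $u$ is a convolution. Its kernel has $\ell_1$ norm at most
$$\sum_{i<K}e^{-ai}\le\min(K,\,1+1/a)\le2\Big(1+\frac1{a+1/K}\Big),$$
which is twice the corresponding eigenvalue of $B$. Young's inequality in each direction gives
$$[u]_{B^{-1}}\le2[g]_B. \tag{S.10}$$

Let $\Delta$, $L$ and $w$ denote the sequences of end-of-epoch values. By (6) and (S.10), $[L]_{B^{-1}}\le2[w]_B$. Next,
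$$\Delta_{kn}=S^n\Delta_{(k-1)n}+(P_{k,n}-S^n)\Delta_{(k-1)n}+w_{k,n}.$$
Under (3), the middle term has $B$-norm at most $\varepsilon\|\Delta_{(k-1)n}\|_{B^{-1}}$. So (S.10) gives $[\Delta-L]_{B^{-1}}\le2\varepsilon[\Delta]_{B^{-1}}$. When $\varepsilon\le1/4$, it follows that
$$[\Delta]_{B^{-1}}\le4[w]_B,\qquad [\Delta-L]_{B^{-1}}\le8\varepsilon[w]_B .$$

We now pass to averages. By (6), the averages of $L_t$ and $\Delta_t-L_t$ over epoch $k$ are, respectively,
$$\bar SL_{(k-1)n}+\bar w_k\qquad\text{and}\qquad(\bar P_k-\bar S)\Delta_{(k-1)n}+\bar S\big(\Delta_{(k-1)n}-L_{(k-1)n}\big).$$
The eigenvalues of $n\Gamma\bar S^2$ are at most $\min(a,1)$, so $n\Gamma\bar S^2\preceq2B^{-1}$. The first sequence therefore has $[\,\cdot\,]_{n\Gamma}$-norm at most $2\sqrt2[w]_B+[\bar w]_{n\Gamma}$. Under (3), the second has norm at most $(4+8\sqrt2)\varepsilon[w]_B\le16\varepsilon[w]_B$.

Finally, if $\bar u$ is the mean of $u_k$ over $k>K_0$, then Jensen's inequality gives $\|\bar u\|_\Sigma^2\le\frac{2}{\gamma T}[u]_{n\Gamma}^2$. Both claims follow. ∎

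## S.6 Proof of Lemma 5

Only label noise appears here, so we drop the primes. Write $\mathcal N=\mathcal N(\lambda)$ and $q=\gamma R^2=\|z\|^2$.

**Reduction to epoch sums.** We have $\bar L=\sum_th_td_t$, where $h_t=\sum_{j\ge t}\omega_jS^{j-t}$. In an eigendirection where $n\Gamma$ equals $a$,
$$0\le h_t\le\min\Big(1,\frac2{Ka}\Big)\le\frac3{Ka+1}.$$
Thus $h_t\preceq3D/K$. In each direction, $h_t$ increases up to $t=nK_0+1$ and decreases afterwards. Its total variation is therefore at most the corresponding eigenvalue of $6D/K$.

Let $\bar h_k$ be the mean of $h_t$ over epoch $k$, and let $Y_k$ be the sum of $d_t$ over that epoch. In each direction, we use orthogonality and (S.9) within epochs, and Minkowski's inequality across epochs. This gives
$$\mathbb E\Big\|\bar L-\sum_k\bar h_kY_k\Big\|_\Sigma^2\le\frac{36}{K^2}\cdot2n\gamma\sigma^2\operatorname{tr}(\Sigma D^2\Gamma)\le\frac{72\sigma^2\mathcal N}{K^2n}=o(\mathrm{Var}).$$
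It suffices to study $\sum_k\bar h_kY_k$. We record that
$$H:=\sum_k\bar h_k=\varphi(\Sigma)(n\Gamma)^{-1},\qquad \|\bar h_ku\|_\Sigma^2\le\frac{9\|u\|_D^2}{K^2\gamma n},\qquad n\gamma\sigma^2\operatorname{tr}(\Sigma H^2\Gamma)=\mathrm{Var}. \tag{S.11}$$

**Cycling.** The restarted process is the same in every epoch, so $\sum_k\bar h_kY_k=HY_1$. We now have $\mathcal T(I)=I-(2-q)\Gamma$ and $\mathbb E[\zeta_j\otimes\zeta_j]=\gamma\sigma^2\Gamma$. Solving (S.7),
$$Z_j=\frac{\gamma\sigma^2}{2-q}\big(I-\mathcal T^j(I)\big).$$
By Lemma 1, $\langle z,\mathcal T^{j-1}(I)z\rangle=\mathbb E[\|P_{j-1}z\|^2\mid z]\le6\eta n/j$ almost surely. Substituting into the identity in (S.9) gives
$$0\preceq\frac{2}{2-q}\gamma\sigma^2\Gamma-\mathbb E[d_j\otimes d_j]\preceq\gamma\sigma^2\Big(\frac{6\eta n}j\Gamma+\Gamma^2\Big).$$
We multiply by $\Sigma H^2$, take traces and sum over $j$. Using (S.11) and $\operatorname{tr}\Gamma\le1$,
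$$\Big|\mathbb E\|HY_1\|_\Sigma^2-\frac2{2-q}\mathrm{Var}\Big|\le6\eta\log(en)\,\mathrm{Var}+\frac{\sigma^2}n=o(\mathrm{Var}).$$

**Reshuffling.** Fix an observation $i$ and an epoch $k$. Let $z_{(1)},z_{(2)},\dots$ be the features that follow observation $i$ within that epoch. Put
$$u_0=z_i,\qquad u_j=(I-z_{(j)}\otimes z_{(j)})u_{j-1},\qquad F_{i,k}=\sum_{j\ge1}(\Gamma-z_{(j)}\otimes z_{(j)})u_{j-1}.$$
By (S.6), $Y_k=\sqrt\gamma\sum_i\xi_i(z_i+F_{i,k})$. The terms $z_i$ contribute $\sqrt\gamma H\sum_i\xi_iz_i$ to $\sum_k\bar h_kY_k$. The expected squared $\Sigma$-norm of this vector is exactly $\mathrm{Var}$. We show that the terms $F_{i,k}$ contribute $o(\mathrm{Var})$.

Let $p=\lfloor n^{1/4}\rfloor$. Split $F_{i,k}$ into a head, with $j\le p$, and a tail, with $j>p$. Given the permutations and $z_i$, the summands are martingale differences. Given only the permutations, the $j$th summand has expected squared $D$-norm at most
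$$\mathbb E\big[\|z\|_D^2\,\langle z,\mathcal T^{j-1}(\Gamma)z\rangle\big].$$
Since $\Gamma\preceq I-\mathcal T(I)$, we have $\sum_{j>l}\mathcal T^{j-1}(\Gamma)\preceq\mathcal T^l(I)$ for every $l\ge0$. Hence, given the permutations,
$$\mathbb E\|F_{i,k}^{\rm head}\|_D^2\le\frac{\mathcal N}n,\qquad \mathbb E\|F_{i,k}^{\rm tail}\|_D^2\le\chi_p\frac{\mathcal N}n,\qquad \chi_p=\operatorname*{ess\,sup}\,\langle z,\mathcal T^p(I)z\rangle .$$
Lemma 1, with $(n,K)$ replaced by $(p+1,1)$ and $t=p$, gives
$$\chi_p\le\frac{6\,\mathcal N_\infty\big(1/(\gamma(p+1))\big)}{p+1}=O(p^{\mu-1})\to0 .$$

Given the features and permutations, the $\xi_i$ are independent with mean zero and variance $\sigma^2$. So cross terms between different observations vanish. By (S.11) and Minkowski's inequality, the tails contribute at most $9\chi_p\sigma^2\mathcal N/n$ in mean square. The heads contribute
$$\gamma\sigma^2\sum_i\sum_{k,l}\mathbb E\big\langle\bar h_kF_{i,k}^{\rm head},\ \Sigma\,\bar h_lF_{i,l}^{\rm head}\big\rangle .$$
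Let $k\ne l$, and condition on the permutations. Suppose the first $p$ successors of $i$ in epoch $k$ are disjoint from those in epoch $l$. Then the two heads are independent and centered given $z_i$, so their term is zero. The two sets of successors meet with probability at most $p^2/(n-1)$.

In that case, and when $k=l$, we use Cauchy–Schwarz and (S.11). The heads thus contribute at most
$$\frac{9\sigma^2\mathcal N}n\Big(\frac1K+\frac{p^2}{n-1}\Big)=o(\mathrm{Var}).$$
This completes the proof. ∎
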